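\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathbb A}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Oc}{\mathcal O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\LIM}{LIM}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
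\newtheorem{rmk}{Remark}[section]

\title[Intrinsic and lifted viscosity solutions]{When intrinsic and lifted viscosity solutions of second-order PDEs on the Wasserstein space coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Viscosity solutions on the Wasserstein space are defined either with smooth test functions of the measure or through Lions' lift to a Hilbert space. We compare the two notions for continuous degenerate elliptic equations whose second-order terms come from a compact family of bounded continuous volatilities. The idiosyncratic term is lifted to a L\'evy Laplacian. We prove that the two classes of semicontinuous sub- and supersolutions coincide in two cases: when the Hamiltonian depends on the gradient only through its conditional mean given the state, and when the equation is coercive in an idiosyncratic noise whose volatility, of any rank, has norm bounded away from zero. For semilinear parabolic equations with constant volatilities, one of these two conditions is also necessary. For the same equations, under a local Lipschitz condition on the Hamiltonian, any nonzero idiosyncratic noise gives uniqueness of bounded uniformly continuous intrinsic solutions. Without this noise, uniqueness can fail.
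\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the relation between two notions of viscosity solution for second-order equations of the form
\begin{equation}\label{eq:main}
F\big(y,u,D_yu,(I_d,D_\mu u)_\sharp\mu,\Lc u,\Qc u\big)=0,\qquad (y,\mu)\in\Oc\subset\R^{d_0}\times\Pc_2(\R^d).
\end{equation}
The variable $y$ may include time, $D_\mu$ is the Lions derivative, and $\Lc u$, $\Qc u$ are the families
\begin{equation}\label{eq:LQ}
\Lc^au=\int\Tr\big(\sigma_a\sigma_a^\top D_{x\mu}u\big)\,d\mu,\qquad
\Qc^au=\frac{d^2}{ds^2}\Big|_{s=0}u\big(y+s\beta^0_a,(I_d+s\beta^1_a)_\sharp\mu\big),
\end{equation}
indexed by $a$ in a compact set. They are generated by an idiosyncratic and a common noise, with bounded continuous coefficients $\sigma$ and $\beta$. When $\beta_a^0=0$ and $\beta^1_a$ is a constant vector, $\Qc^au$ is the quadratic form of the partial Hessian $\Hc u$ of Bayraktar, Ekren and Zhang \cite{BEZ}.

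An \emph{intrinsic} solution is tested against smooth functions of $\mu$, as in \cite{BEZ,CGKPR,DS,SY}. A \emph{lifted} solution is a function whose lift $U(y,X)=u(y,\Law(X))$ solves an equation on $L^2$, as in \cite{BCFP,GMS,PW,SW}. The introduction of \cite{BEZ}, following \cite[Remark 3.6]{CGKPR}, leaves the relation between the two open and names two obstacles. The lift of a smooth function need not be twice Fr\'echet differentiable \cite{BLPR}, and $D_{x\mu}$ has no satisfactory counterpart on $L^2$.

We lift $\Lc^a$ to a L\'evy Laplacian, which gives a continuous equation on the whole Hilbert space. Our main result, Theorem~\ref{thm:main}, shows that for continuous degenerate elliptic $F$, lifted semisolutions are always intrinsic ones. It also proves the converse, even if only cylindrical test functions are used, in two cases. In the first, $F$ depends on a gradient $P\in L^2$ only through $\E[P|X]$. This includes the filtering equation of \cite{BEZ} and its Isaacs versions with state-dependent controlled common noise. In the second, the dependence on the gradient is arbitrary, $\inf|\sigma|>0$, and $F$ is coercive in $\Lc u$. Noise in a single direction is enough. The theorem needs no convexity, no Lipschitz coefficients and no comparison principle.

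For semilinear parabolic equations with constant volatilities, these are exactly the cases in which the two classes of semicontinuous semisolutions agree (Theorem~\ref{thm:iff}). The distinction matters for uniqueness. Under a local Lipschitz condition on the Hamiltonian, bounded uniformly continuous intrinsic solutions are unique as soon as $\sigma\ne0$ (Theorem~\ref{thm:comp}). For $\sigma=0$ we give an equation with a Lipschitz nonconvex Hamiltonian and smooth terminal data that has two bounded Lipschitz intrinsic solutions, whatever the constant common volatility (Theorem~\ref{thm:nonunique}).

The hard direction is to turn a second-order jet of $U$ into a smooth function of the measure, and it meets two difficulties. First, a quadratic function on $L^2$ tells the particles apart, while a function of $\mu$ does not. We give the particles finitely many labels and remove the labels by an entropic soft minimum. The variance of the idiosyncratic noise is treated as a first-order variable, and its optimality condition bounds $\Lc^a$. Second, removing the labels replaces $P$ by its conditional mean. A purification argument shows that this loss is unavoidable only on finitely many atoms of the contact measure. Any nonvanishing idiosyncratic noise makes these atoms light.

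Several ingredients are borrowed. The soft minimum is the entropic regularization of optimal transport \cite{Leo}. The Fourier penalization comes from \cite{SY,BEZ}, and the splitting of a Hilbert space jet into a finite-dimensional part and a crude remainder from \cite{Lio}. Purification goes back to \cite{DWW}, and we use the extreme point argument of \cite{Lin}. The representation of $\Lc^a$ by an independent Gaussian direction is standard \cite{PW,BCFP}, and limits of second derivatives along an orthonormal sequence are due to L\'evy \cite{Lev}.

For first-order equations, intrinsic and lifted notions are compared in \cite{GT,JMQ}. The closest second-order work is \cite[Section 5]{GMS}, where the only second-order term is $\Tr\Hc u$. We know of no earlier result that passes from intrinsic to lifted semisolutions of a general second-order equation. Comparison principles have been proved for several separate notions. Smooth or partially smooth test functions are used in \cite{BEZ,BEHZ1,BEHZ2,DS,SY}, with nondegenerate idiosyncratic noise in \cite{DS}. Stronger definitions are used in \cite{Ber,DJS,BCEQTZ}; see also \cite{BL}. Theorem~\ref{thm:nonunique} shows that some strengthening is needed in general when $\sigma=0$.

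Section 2 introduces the test functions and the L\'evy Laplacian. Section 3 states the equivalence theorem, and Section 4 applies it to semilinear equations. Section 5 collects three auxiliary lemmas. The two directions of Theorem~\ref{thm:main} are proved in Sections 6 and 7, and the results of Section 4 in Section 8.

\smallskip
\noindent\textbf{Notation.} We equip $\Theta=\R^{d_0}\times\Pc_2(\R^d)$ with the metric $(|y-y'|^2+W_2(\mu,\mu')^2)^{1/2}$ and write $\mu(f)=\int f\,d\mu$. Let $\Omega=(\R^d)^{\{0,1,\dots\}}$ carry the product of standard Gaussian laws, with coordinates $N_0,N_1,\dots$ and $\Fc_l=\sigma(N_0,\dots,N_l)$. Set $\HH=\R^{d_0}\times L^2(\Omega;\R^d)$, with norm $|\cdot|$, and identify $X\in L^2$ with $(0,X)$. For $\bX=(y,X)$ put $[\bX]=(y,\Law(X))$. The lifts of $u$ and $\phi$ are $U(\bX)=u([\bX])$ and $\Phi(\bX)=\phi([\bX])$. Matrices carry the Frobenius norm, and $\|\cdot\|$ is the $L^2(\Omega)$ norm.

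\section{Test functions and second derivatives on the space of measures}

Fix a compact metric space $\A$ and bounded continuous maps
\[
\sigma:\A\times\Theta\times\R^d\to\R^{d\times d},\qquad \beta^0:\A\times\Theta\to\R^{d_0},\qquad \beta^1:\A\times\Theta\times\R^d\to\R^d.
\]
We write $\sigma_a(\bX)=\sigma(a,[\bX],X)$ and $\beta_a(\bX)=(\beta^0(a,[\bX]),\beta^1(a,[\bX],X))\in\HH$. Both are continuous in $(a,\bX)$ for the $L^2$ norm.

\subsection{Cylindrical and regular functions}

\begin{definition}\label{def:test}
A function $\phi$ on $\Theta$ is \emph{cylindrical} if it is a smooth function of $y$ and of finitely many integrals $\mu(f_i)$, where each $f_i$ is smooth with bounded derivatives of all orders $\ge2$. It is \emph{regular} if the following hold.
\begin{itemize}
\item[(i)] Its lift is $C^1$, with gradient $(D_y\phi([\bX]),D_\mu\phi([\bX],X))$. The derivative $D_{x\mu}\phi(\theta,x)=D_xD_\mu\phi(\theta,x)$ is jointly continuous, and bounded in $x$ locally uniformly in $\theta$.
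\item[(ii)] There are a closed subspace $\HH_0\subset\HH$ containing every $\beta_a(\bX)$ and symmetric operators $B(\bX)$ on $\HH_0$, locally bounded and weakly continuous in $\bX$, such that
\[
\tfrac{d^2}{ds^2}\Phi(\bX+s\xi)=\langle B(\bX+s\xi)\xi,\xi\rangle\qquad\text{for all }\xi\in\HH_0.
\]
\end{itemize}
\end{definition}

For regular $\phi$, \eqref{eq:LQ} defines elements $\Lc\phi(\theta)$ and $\Qc\phi(\theta)$ of $C(\A)$. Cylindrical functions are regular with $\HH_0=\HH$. For them, $B(\bX)$ is the sum of a finite rank operator and multiplication by $D_{x\mu}\phi([\bX],X)$. If $\beta^1$ does not depend on $x$, one may take for $\HH_0$ a space of constants. Then (ii) is the partial $C^2$-regularity of \cite{BEZ}, with a partial Hessian that is continuous in all variables. Note that \cite{BEZ} allows $D_{x\mu}\phi$ to grow in $x$, whereas (i) does not.

\subsection{The L\'evy Laplacian}

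Fix a positive linear functional $\LIM$ on bounded sequences that extends the limit. For a bounded symmetric operator $A$ on $\HH$ and a bounded random matrix $\Sigma$, set
\[
\Lambda(A,\Sigma)=\LIM_{l\to\infty}\,\langle A\,\Sigma N_l,\Sigma N_l\rangle .
\]
This expression is linear and nondecreasing in $A$. No independence between $\Sigma$ and the $N_l$ is required.

\begin{lemma}\label{lem:levy}
We have $|\Lambda(A,\Sigma)-\Lambda(A,\Sigma')|\le\|A\|_{\rm op}(\|\Sigma\|+\|\Sigma'\|)\|\Sigma-\Sigma'\|$. If $\phi$ is cylindrical, then $\Lambda(B(\bX),\sigma_a(\bX))=\Lc^a\phi([\bX])$ for every $\bX\in\HH$.
\end{lemma}

\begin{proof}
In $L^2$, $N_l\to0$ and $N_lN_l^\top\to I_d$ weakly. Hence $\|\Sigma N_l\|\to\|\Sigma\|$, which gives the inequality. For the same reasons, the finite rank part of $B(\bX)$ contributes $0$ and the multiplication part contributes $\Lc^a\phi$.
\end{proof}

\section{Notions of viscosity solution and the main result}

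\subsection{Three definitions}
The following assumption is in force throughout.

\begin{assumption}\label{ass:F}
The function $F(y,u,p,\gamma,\ell,q)$ is continuous on $\R^{d_0}\times\R\times\R^{d_0}\times\Pc_2(\R^{2d})\times C(\A)\times C(\A)$, and nonincreasing in $(\ell,q)$ for the pointwise order.
\end{assumption}

We write $(\bP,A)\in J^{2,+}U(\bX)$ if $\bP=(p,P)\in\HH$, $A$ is a bounded symmetric operator on $\HH$, and
\[
U(\bX+\zeta)\le U(\bX)+\langle\bP,\zeta\rangle+\tfrac12\langle A\zeta,\zeta\rangle+o(|\zeta|^2).
\]

\begin{definition}
Let $\Oc\subset\Theta$ be open and $u:\Oc\to\R$ upper semicontinuous. We call $u$ a \emph{cylindrical} (resp.\ \emph{regular}) \emph{subsolution} of \eqref{eq:main} if
\[
F\big(y,u(\theta),D_y\phi(\theta),(I_d,D_\mu\phi(\theta,\cdot))_\sharp\mu,\Lc\phi(\theta),\Qc\phi(\theta)\big)\le0
\]
whenever $\phi$ is cylindrical (resp.\ regular) and $u-\phi$ has a local maximum at $\theta=(y,\mu)$. We call $u$ a \emph{lifted subsolution} if, whenever $[\bX]\in\Oc$ and $(\bP,A)\in J^{2,+}U(\bX)$,
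\begin{equation}\label{eq:lifted}
\begin{gathered}
F\big(y,U(\bX),p,\Law(X,P),\ell,q\big)\le0,\\
\text{where}\quad \ell(a)=\Lambda(A,\sigma_a(\bX)),\qquad q(a)=\langle A\beta_a(\bX),\beta_a(\bX)\rangle .
\end{gathered}
\end{equation}
Lower semicontinuous supersolutions are defined symmetrically.
\end{definition}

\subsection{Equivalence of the definitions}

\begin{assumption}\label{ass:split}
One of the following holds.
\begin{itemize}
\item[(i)] $F$ takes the same value at $\gamma=\Law(X,P)$ and $\gamma=\Law(X,\E[P|X])$, for all $X,P\in L^2$ and all values of the other arguments.
\item[(ii)] $\inf|\sigma|>0$, and $F(y,u,p,\gamma,\mp M,q)\to\pm\infty$ as the constant $M\to\infty$, for each fixed $(y,u,p,\gamma,q)$.
\end{itemize}
\end{assumption}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:F}, the following statements hold for subsolutions and for supersolutions.
\begin{itemize}
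\item[(a)] Every lifted semisolution is a regular one, and hence a cylindrical one.
\item[(b)] Under Assumption~\ref{ass:split}, every cylindrical semisolution is a lifted one. The three notions then coincide, and do not depend on the choice of $\LIM$.
\item[(c)] Suppose that $\sigma$ does not depend on $a$. Then (a) and (b) remain true if \eqref{eq:lifted} is instead required with $\ell=\langle A\sigma(\bX)N,\sigma(\bX)N\rangle$, for every standard Gaussian vector $N$ on $\Omega$ independent of $(X,P)$.
\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] Assumption~\ref{ass:split}(i) holds for the Isaacs equations
\[
-\partial_tu=\inf_{a}\sup_{a'}\Big\{\int\big(f+b\cdot D_\mu u\big)\,d\mu+\frac12\Lc^{a,a'}u+\frac12\sum_j\Qc^{a,a',j}u\Big\},
\]
with compact action sets and bounded continuous coefficients depending on $(t,x,\mu,a,a')$. The filtering equation of \cite[Section 4]{BEZ} is of this form.
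\item[(ii)] The proofs only need $F$ to be defined on linear subspaces of $C(\A)$ that contain the constants and the functions occurring in the definitions. Letting $\beta$ range over a unit sphere of constant vectors, one therefore covers every continuous monotone dependence on the partial Hessian.
\item[(iii)] The family of volatilities must be compact. We do not treat Hamiltonians in which the volatility is optimized separately at each $x$, nor the terms produced by a state-dependent observation drift.
\end{itemize}
\end{rmk}

\section{Application to semilinear equations}

Let $\sigma,\sigma_0\in\R^{d\times d}$ be constant matrices, and let $H$ be continuous on $\Pc_2(\R^{2d})$. We write $H(X,P)$ for $H(\Law(X,P))$, and $\Hc u(t,\mu)$ for the Hessian of $z\mapsto u(t,(I_d+z)_\sharp\mu)$ at $z=0$. Consider
\begin{equation}\label{eq:semi}
-\partial_tu+H\big((I_d,D_\mu u)_\sharp\mu\big)-\int\Tr(\sigma\sigma^\top D_{x\mu}u)\,d\mu-\Tr(\sigma_0\sigma_0^\top\Hc u)=0.
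\end{equation}
This is \eqref{eq:main} with $y=t$, $\A=\{1,\dots,d\}$, $\beta^0=0$, and $\beta^1_a$ the columns of $\sigma_0$. The following results are proved in Section~\ref{s:semi}.

\begin{thm}\label{thm:iff}
The cylindrical and the lifted sub- and supersolutions of \eqref{eq:semi} coincide on every open set if and only if $\sigma\ne0$, or $H(X,P)=H(X,\E[P|X])$ for all $X,P\in L^2$. The same holds with regular semisolutions in place of cylindrical ones.
\end{thm}

\begin{thm}\label{thm:comp}
Assume that $\sigma\ne0$ and that, for some constant $C_H$,
\begin{equation}\label{eq:H}
|H(X,P)-H(X',P')|\le C_H(1+\|P\|+\|P'\|)(\|X-X'\|+\|P-P'\|).
\end{equation}
Let $u_1,u_2$ be bounded and uniformly continuous on $[0,T]\times\Pc_2(\R^d)$. Suppose that $u_1$ is a cylindrical subsolution and $u_2$ a cylindrical supersolution of \eqref{eq:semi} for $0<t<T$, and that $u_1(T,\cdot)\le u_2(T,\cdot)$. Then $u_1\le u_2$.
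\end{thm}

\begin{thm}\label{thm:nonunique}
Let $\sigma=0$, let $\sigma_0$ be arbitrary, and let $H(X,P)=\min\{\|P\|,2-\|P\|\}$. Write $\mathsf s(\mu)=\|X-\E X\|$ for $X$ with law $\mu$. Then
\[
v_1(t,\mu)=\exp\big(-\tfrac12(\mathsf s(\mu)+T-t)^2\big),\qquad v_2(t,\mu)=\max\{v_1(t,\mu),\,1-2\mathsf s(\mu)\}
\]
are two distinct bounded Lipschitz regular solutions of \eqref{eq:semi} for $0<t<T$. Both have the cylindrical terminal value $\exp(-\mathsf s^2/2)$.
\end{thm}

\begin{rmk}
A smooth function of the measure cannot detect the splitting of an atom at first order. In Theorem~\ref{thm:nonunique} the Dirac masses therefore act as a boundary on which a condition is missing, much as for the junction problems of \cite{IM}. The semisolutions used for the necessity in Theorem~\ref{thm:iff} are discontinuous. We make no claim about continuous semisolutions when $\sigma=0$ and $H$ is convex in $P$.
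\end{rmk}

\section{Auxiliary results}

\begin{lemma}\label{lem:real}
Let $S$ be a random vector on $\Omega$, let $\pi$ be a law on a product of Euclidean spaces with second marginal $\Law(S)$, and let $\eps>0$. There is a pair $(Z,S')$ on $\Omega$ with law $\pi$ and $|S'-S|\le\eps$. If $S$ is $\Fc_0$-measurable, the pair can be chosen $\Fc_0$-measurable.
\end{lemma}

\begin{proof}
Partition the second factor into cubes $Q$ of diameter $\eps$. Each event $\{S\in Q\}$ of positive probability is atomless, so it carries a pair whose conditional law is $\pi$ conditioned on the second coordinate being in $Q$.
\end{proof}

The next lemma is a variational principle in the spirit of \cite{BP}. Its perturbation is linear in $\mu$, and hence cylindrical.

\begin{lemma}\label{lem:tail}
Let $\Gc:\Pc_2(\R^d)\to[-\infty,\infty)$ have a finite supremum, and let $\kappa>0$. There is a smooth $\chi\ge0$, vanishing near $0$, with bounded derivatives of all orders $\ge2$ and $|D^2\chi|\le\kappa$, such that every maximizing sequence of $\Gc(\mu)-\mu(\chi)$ is relatively compact in $\Pc_2(\R^d)$.
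\end{lemma}

\begin{proof}
Let $\chi_1\ge0$ be smooth, equal to $0$ for $|x|\le1$ and to $|x|^2$ for $|x|\ge2$. Put $\chi_R=R^2\chi_1(\cdot/R)$ and $c_n=2^{-n}\kappa/\sup|D^2\chi_1|$. Starting from $\Gc_0=\Gc$, choose successively $\mu_n$ and $R_n\ge n$ with
\[
\Gc_{n-1}(\mu_n)\ge\sup\Gc_{n-1}-4^{-n},\qquad c_n\mu_l(\chi_{R_n})\le4^{-n}\quad(l\le n),
\]
and set $\Gc_n(\mu)=\Gc_{n-1}(\mu)-c_n\mu(\chi_{R_n})$. Let $\chi=\sum_nc_n\chi_{R_n}$ and $\Gc_\infty(\mu)=\Gc(\mu)-\mu(\chi)$. Evaluating at $\mu_n$ gives $\sup\Gc_\infty\ge\sup\Gc_{n-1}-3\cdot4^{-n}$. Since $\Gc_\infty\le\Gc_n$, any maximizing sequence $(\mu^k)$ of $\Gc_\infty$ satisfies
\[
\limsup_k\int_{|x|\ge2R_n}|x|^2\,d\mu^k\le3\cdot4^{-n}/c_n .
\]
The right side tends to $0$ as $n\to\infty$, so the sequence is uniformly square integrable.
\end{proof}

We recall Stegall's theorem \cite{Ste}. If a function on a closed ball of a Hilbert space is upper semicontinuous with a finite supremum, then it attains its maximum after the addition of $\langle L,\cdot\rangle$, for a dense set of vectors $L$.

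\begin{lemma}\label{lem:stegall}
Let $M:\R^k\times L^2(\Omega;\R^{k'})\to[-\infty,\infty)$ be upper semicontinuous and law invariant. Assume that $M\not\equiv-\infty$ and $M\le C-c|\cdot|^2$ with $c>0$. For a dense set of $\Fc_0$-measurable $L$, the function $M+\langle L,\cdot\rangle$ attains its maximum over the whole space at an $\Fc_0$-measurable point.
\end{lemma}

\begin{proof}
Apply Stegall's theorem on a large ball of the $\Fc_0$-measurable subspace. By Lemma~\ref{lem:real}, every pair $(Z,L)$ has an $\Fc_0$-measurable copy whose second component is arbitrarily close to $L$. The suprema over the subspace and over the whole space are therefore equal.
\end{proof}

\section{From lifted to intrinsic semisolutions}\label{s:easy}

The assumptions are invariant under $u\mapsto-u$, so we treat only subsolutions, here and in the next section. The lift of a regular function has a Fr\'echet expansion of second order on a subspace spanned by finitely many common directions and by Gaussian directions. We use a doubling of variables to control the orthogonal complement.

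\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\phi$ be regular, with $u\le\phi$ on a small closed ball $\Bc$ around $\theta$ and $u(\theta)=\phi(\theta)$. Take an $\Fc_0$-measurable $\bX$ with $[\bX]=\theta$, and fix $\eta>0$. Since $|D\Phi|$ is a continuous function on $\Theta$, we may assume that $\Phi$ and $D\Phi$ are bounded over the concentric ball of twice the radius.

\smallskip
\emph{Step 1: Doubling of variables.} By Lemma~\ref{lem:stegall}, for each $K\ge1$ there are $\Fc_0$-measurable $L_1,L_2$ with $|L_i|\le1/K$ such that
\[
U(\bX_1)-\Phi(\bX_2)-\tfrac K2|\bX_1-\bX_2|^2-\eta|\bX_1-\bX|^2+\langle L_1,\bX_1\rangle+\langle L_2,\bX_2\rangle
\]
attains its maximum over $[\bX_1],[\bX_2]\in\Bc$ at an $\Fc_0$-measurable pair. Compare this maximum with the value at $(\bX,\bX)$ and let $K\to\infty$. We obtain first $|\bX_1-\bX_2|\to0$, and then $\bX_1,\bX_2\to\bX$ and $U(\bX_1)\to U(\bX)$. For large $K$ the maximum is interior, so $K(\bX_1-\bX_2)=D\Phi(\bX_2)-L_2$. Hence
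\[
\bP_1:=K(\bX_1-\bX_2)+2\eta(\bX_1-\bX)-L_1\longrightarrow D\Phi(\bX).
\]
For any orthogonal projection $\Pi$ and small $\zeta$, comparison with the pair $(\bX_1+\zeta,\bX_2+\Pi\zeta)$ gives
\begin{align}\label{eq:shift}
U(\bX_1+\zeta)-U(\bX_1)-\langle\bP_1,\zeta\rangle&\le\Phi(\bX_2+\Pi\zeta)-\Phi(\bX_2)-\langle D\Phi(\bX_2),\Pi\zeta\rangle\\
&\quad+\tfrac K2|\zeta-\Pi\zeta|^2+\eta|\zeta|^2.\notag
\end{align}

\emph{Step 2: Expansion on a subspace.} Choose $a_1,\dots,a_k\in\A$. Let $S_1$ be the span of the $\beta_{a_j}(\bX_1)$ and $\Mc$ the span of the $\sigma_{a_j}(\bX_1)$. Let $S_2$ be the closed span of $\{\Sigma N_l:\Sigma\in\Mc,\ l\ge1\}$. Then $S_1\perp S_2$. If $(\Sigma_j)$ is an orthonormal basis of $\Mc$, the $\Sigma_jN_l$ form an orthonormal basis of $S_2$. Each $\xi_2\in S_2$ is thus centered Gaussian given $\Fc_0$, and $\|\xi_2\|_{L^4}\le C_{\Mc}|\xi_2|$.

Let $\xi_1\in S_1$ and $\theta_s=[\bX_2+\xi_1+s\xi_2]$, and let $X_3$ be the $L^2$ component of $\bX_2+\xi_1$. Since $\E[D_\mu\phi(\theta_s,X_3)\cdot\xi_2]=0$, we have
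\begin{align*}
\Phi(\bX_2+\xi_1+\xi_2)-\Phi(\bX_2+\xi_1)&=\int_0^1\!\!\int_0^1s\,\E\big[\xi_2^\top D_{x\mu}\phi(\theta_s,X_3+ss'\xi_2)\xi_2\big]\,ds'\,ds\\
&=\tfrac12\E\big[\xi_2^\top D_{x\mu}\phi([\bX_2],X_2)\xi_2\big]+o(|\xi_2|^2)
\end{align*}
as $(\xi_1,\xi_2)\to0$, by bounded convergence and the $L^4$ bound. Definition~\ref{def:test}(ii) gives the expansion along the finite-dimensional space $S_1$. Let $\Pi_i$ be the projection onto $S_i$ and $\Pi=\Pi_1+\Pi_2$. Then \eqref{eq:shift} yields $(\bP_1,A)\in J^{2,+}U(\bX_1)$, where
\begin{align*}
\langle A\zeta,\zeta\rangle={}&\langle B(\bX_2)\Pi_1\zeta,\Pi_1\zeta\rangle+\E\big[(\Pi_2\zeta)^\top D_{x\mu}\phi([\bX_2],X_2)\Pi_2\zeta\big]\\
&+K|\zeta-\Pi\zeta|^2+2\eta|\zeta|^2.
\end{align*}

\emph{Step 3: Conclusion.} Take $K$ large, and then take for $(a_j)$ a sufficiently fine net of $\A$. For all $a\in\A$ and $l\ge1$ we obtain
\[
\langle A\sigma_a(\bX_1)N_l,\sigma_a(\bX_1)N_l\rangle\le\Lc^a\phi(\theta)+C\eta,\qquad \langle A\beta_a(\bX_1),\beta_a(\bX_1)\rangle\le\Qc^a\phi(\theta)+C\eta,
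\]
where $C$ depends only on the bounds of $\sigma$ and $\beta$. Apply \eqref{eq:lifted} at $\bX_1$, use the monotonicity of $F$, and let $K\to\infty$ and then $\eta\to0$. Since $N_1$ is independent of $(\bX_1,\bP_1)$, this also proves the version of (a) stated in (c).
\end{proof}

\section{From intrinsic to lifted semisolutions}\label{s:hard}

The proof has three parts. We replace a given jet by a function of the law of labelled particles, we remove the labels, and we show that the labels can be recovered from the positions under Assumption~\ref{ass:split}(ii).

Fix an upper semicontinuous $u$ and $(\bP,A)\in J^{2,+}U(\bX)$. Let $\theta=[\bX]$, and let $\ell,q$ be as in \eqref{eq:lifted}. Fix $\eta\in(0,1)$. We will choose a small $\delta\le\eta$ and then a large integer $n$. Constants $C_0$ depend only on the coefficients and on $(\bX,\bP,A)$. Constants $C$ may also depend on $\eta$, but not on $\delta$ or $n$.

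\subsection{A test function for labelled particles}

Choose $\rho\in(0,1)$ so that the closed ball $\Bc$ of radius $\rho$ around $\theta$ lies in $\Oc$, that $u\le u(\theta)+1$ on $\Bc$, and that the remainder in the jet inequality is at most $\eta|\zeta|^2/2$ for $|\zeta|\le\rho$. There is $K\ge1$ such that
\begin{equation}\label{eq:global}
U(\bX+\zeta)-u(\theta)\le\langle\bP,\zeta\rangle+\tfrac12\langle A\xi,\xi\rangle+\eta|\xi|^2+\tfrac K{16}|\zeta-\xi|^2
\end{equation}
whenever $[\bX+\zeta]\in\Bc$ and $|\xi|\le\rho/2$. For $|\zeta|\le\rho$ this follows from Young's inequality. For $|\zeta|>\rho$ it follows from $|\zeta-\xi|\ge|\zeta|/2\ge\rho/2$.

Choose $a_1,\dots,a_k$ so that every $a\in\A$ has an index $j=j(a)$ with
\begin{equation}\label{eq:net}
K\|\sigma_a(\bX)-\sigma_{a_j}(\bX)\|^2+K|\beta_a(\bX)-\beta_{a_j}(\bX)|^2+|\ell(a)-\ell(a_j)|+|q(a)-q(a_j)|\le\eta.
\end{equation}
Let $b_j=\beta^0_{a_j}(\bX)$ and $\Xi=\big(X,P,(\sigma_{a_j}(\bX),\beta^1_{a_j}(\bX))_{j\le k}\big)$. Take a finitely valued \emph{label} $I$, measurable for some $\Fc_{l_0}$, and values
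\[
\hat\Xi(i)=\big(x_i,p_i,(\Sigma_j(i),Z_j(i))_{j\le k}\big)\qquad\text{with}\qquad\|\hat\Xi(I)-\Xi\|\le\delta.
\]
For small $\delta$, Lemma~\ref{lem:levy} and the inequality $\liminf\le\LIM$ give distinct $l_1,\dots,l_k>l_0$ with
\[
\langle A\Sigma_j(I)N_{l_j},\Sigma_j(I)N_{l_j}\rangle\le\ell(a_j)+\eta .
\]

For $z\in\R^k$, $r\in[0,\infty)^k$ and signs $\varsigma_j=\pm1$, put
\begin{equation}\label{eq:V}
V=\sum_jz_jZ_j(I)+\sum_j\varsigma_j\sqrt{r_j}\,\Sigma_j(I)N_{l_j},\qquad \xi=\Big(\sum_jz_jb_j,V\Big)\in\HH.
\end{equation}
We restrict $(z,r)$ to $D=\{|z|^2+\sum_jr_j\le\rho_1\}$, where $\rho_1>0$ is independent of $\delta$ and ensures $|\xi|\le\rho/2$. The law $\nu_{z,r}$ of $(I,V)$ does not depend on the signs. Let $\Gamma(z,r)$ be the average over the signs of
\[
\tfrac12\langle A\xi,\xi\rangle+\eta|\xi|^2+\eta\Big(|z|^2+\sum_jr_j\Big).
\]
For each $(z,r)$ we fix signs for which this expression is at most $\Gamma(z,r)$. Averaging removes the cross terms, so $\Gamma$ is a quadratic form in $z$ plus a linear form in $r$. For small $\delta$,
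\begin{equation}\label{eq:Gamma}
\partial^2_{z_jz_j}\Gamma\le q(a_j)+C_0\eta,\qquad 2\partial_{r_j}\Gamma\le\ell(a_j)+C_0\eta.
\end{equation}

Fix a dense sequence in $\R^d$ starting with $0$. Let $e(i,v)\in\R^{d_e}$ be the vector with components
\[
\sqrt n\,\mathbf 1_{\{i=i_0\}}\cos(\omega\cdot v),\qquad\sqrt n\,\mathbf 1_{\{i=i_0\}}\sin(\omega\cdot v),
\]
where $i_0$ runs over the labels and $\omega$ over the first $n$ terms of the sequence. There are nonnegative diagonal matrices $M_j$ and orthogonal matrices $O_{j,s}$, independent of $(i,v)$, such that
\begin{equation}\label{eq:trig}
\Tr\big(\Sigma_j\Sigma_j^\top(i)D_v^2\big)e=-M_je,\qquad e(i,v+sZ_j(i))=O_{j,s}\,e(i,v).
\end{equation}
Moreover $\nu_{z,r}(e)$ is smooth in $(z,r)$, and $2\partial_{r_j}\nu_{z,r}(e)=-M_j\nu_{z,r}(e)$.

A \emph{configuration} is a tuple $\mathfrak c=(y',\pi,z,r)$ with $(z,r)\in D$, where $\pi$ is the law of a square integrable triple $(X',I',V')$ whose entry $I'$ takes label values. We write $\mu'=\Law(X')$ and $\theta'=(y',\mu')$, and we require $\theta'\in\Bc$. Define
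\begin{align*}
c(x,i,v)&=p_i\cdot(x-x_i)+\tfrac K2|x-x_i-v|^2+\tfrac K2|v|^2,\\
R(y',z,r)&=p\cdot(y'-y)+\tfrac K2\Big|y'-y-\sum_jz_jb_j\Big|^2+\Gamma(z,r)-\tfrac K2\nu_{z,r}(|v|^2),\\
\Psi(\mathfrak c)&=\pi(c)+\tfrac12|\pi(e)-\nu_{z,r}(e)|^2+R(y',z,r),\\
\Jc(\mathfrak c)&=u(\theta')-u(\theta)-\Psi(\mathfrak c).
\end{align*}
For fixed $\delta$, uniformly in $n$,
\begin{equation}\label{eq:coercive}
\Jc(\mathfrak c)\le C_\delta-\tfrac K2\|V'\|^2-\tfrac12|\pi(e)-\nu_{z,r}(e)|^2.
\end{equation}

\begin{lemma}\label{lem:near}
Let $\delta$ be small, and let $n$ be large depending on $\delta$. Every configuration with $\Jc\ge\sup\Jc-7\delta$ can be realized on $\Omega$ so that, with $\bX'=(y',X')$,
\[
|\bX'-\bX|+|u(\theta')-u(\theta)|+\|\hat\Xi(I')-\Xi\|+\|V'\|+|z|+|r|\le C\sqrt\delta .
\]
\end{lemma}

\begin{proof}
The configuration $(y,\Law(X,I,0),0,0)$ shows that $\sup\Jc\ge-C\delta$. Fix $\delta$ and consider configurations with $\Jc\ge-C\delta$ and $n\to\infty$. It suffices to prove the estimate along a subsequence, up to an error $o(1)$.

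By \eqref{eq:coercive}, $\|V'\|$ and $|\pi(e)-\nu_{z,r}(e)|$ are bounded. Along a subsequence, $(z,r)$ converges and the laws of $(I',V')$ converge weakly. Because of the factor $\sqrt n$ in $e$, their limit has the same Fourier transform as the limit of $\nu_{z,r}$. By Lemma~\ref{lem:real}, we can therefore realize $\pi$ on $\Omega$ so that $\mathbb P(I'\ne I)\to0$ and $V'-V\to0$ in probability. Since $V'-V$ is bounded in $L^2$ and $V$ stays in a compact subset of $L^2$,
\[
\|V'\|^2-\|V\|^2=\|V'-V\|^2+o(1),\qquad \|\hat\Xi(I')-\Xi\|\le\delta+o(1).
\]
Let $\zeta=\bX'-\bX$. Using $|a+b|^2\ge\frac12|a|^2-|b|^2$ twice, we find
\begin{align*}
\Psi&\ge\langle\bP,\zeta\rangle+\Gamma+\tfrac K4|\zeta-\xi-(V'-V)|^2+\tfrac K2\|V'-V\|^2-C\delta-o(1)\\
&\ge\langle\bP,\zeta\rangle+\Gamma+\tfrac K8|\zeta-\xi|^2+\tfrac K4\|V'-V\|^2-C\delta-o(1).
\end{align*}
On the other hand, \eqref{eq:global} and the choice of signs give
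\[
\Psi-C\delta\le u(\theta')-u(\theta)\le\langle\bP,\zeta\rangle+\Gamma-\eta\Big(|z|^2+\sum_jr_j\Big)+\tfrac K{16}|\zeta-\xi|^2.
\]
Thus $|\zeta-\xi|^2+\|V'-V\|^2+|z|^2+\sum_jr_j\le C\delta+o(1)$. Substituting this back into the last two displays bounds $|u(\theta')-u(\theta)|$.
\end{proof}

\subsection{Removing the labels}

\begin{lemma}\label{lem:gibbs}
Let $\delta$ be small and $n$ as in Lemma~\ref{lem:near}. Let $\psi$ be a cylindrical function of the measure with $|\psi|\le2\delta$ on $\Bc$, and let $g(\cdot,i)\in C_c^\infty(\R^d)$ have $C^2$ norm at most $\delta$ for each label $i$. Set $\Jc'=\Jc-\psi(\mu')-\pi(g)$. For every $\eps_0>0$ there are a configuration with $\Jc'\ge\sup\Jc'-\eps_0$, realized on $\Omega$, and a cylindrical $\phi$, such that $u-\psi-\phi$ has a local maximum at $\theta'$ and
\begin{gather}
|\bX'-\bX|+|u(\theta')-u(\theta)|+|D_y\phi(\theta')-p|+\|p_{I'}-P\|\le\eta,\label{eq:g1}\\
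\big\|D_\mu\phi(\theta',X')-\E[p_{I'}|X']\big\|\le\eta,\label{eq:g2}\\
\Lc\phi(\theta')\le\ell+C_0\eta,\qquad\Qc\phi(\theta')\le q+C_0\eta.\label{eq:g3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: The soft minimum.} Put $c'=c+g$. For $\eps>0$ and $w\in\R^{d_e}$ define
\begin{align*}
f(w,x)&=-\eps\log\sum_i\int\exp\big(-[c'(x,i,v)+w\cdot e(i,v)]/\eps\big)\,dv,\\
G(w;\theta',z,r)&=\mu'(f(w,\cdot))-w\cdot\nu_{z,r}(e)-\tfrac12|w|^2+R(y',z,r),
\end{align*}
and $\Psi_\eps=\max_wG$. Substitute $v=\tilde v+(x-x_i)/2$ and factor out $K|x|^2/4$. All derivatives in $(w,x)$ of the remaining exponent are then bounded. Hence so are all derivatives of order $\ge1$ of $f-K|x|^2/4$, locally uniformly in $w$.

The function $f$ is concave in $w$, so $G$ is $1$-strongly concave. At its maximizer $w$, let $\pi_x$ be the probability measure with density $\exp((f-c'-w\cdot e)/\eps)$ in $(i,v)$, and let $\pi=\mu'(dx)\pi_x$. The first-order condition is
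\begin{equation}\label{eq:w}
w=\pi(e)-\nu_{z,r}(e).
\end{equation}
Thus $w$ is bounded and $\Psi_\eps$ is continuous. For $\mathfrak c=(y',\pi,z,r)$ we obtain
\begin{equation}\label{eq:lower}
\Psi_\eps=\Psi(\mathfrak c)+\pi(g)-\eps\int{\rm Ent}(\pi_x)\,\mu'(dx)\ge\Psi(\mathfrak c)+\pi(g)-\eps\big(C_\delta+\|V'\|^2\big).
\end{equation}
Here ${\rm Ent}$ is the differential entropy, which we bounded by comparison with a Gaussian law. Conversely, Jensen's inequality gives, for all $(x,i,v)$ and $w$,
\[
f(w,x)\le\E\big[(c'+w\cdot e)(x,i,v+\sqrt\eps N_0)\big]-\eps\,{\rm Ent}\big(\Law(\sqrt\eps N_0)\big).
\]
Integrate against the law $\pi$ of an arbitrary configuration and maximize in $w$. This gives
\begin{equation}\label{eq:upper}
\Psi_\eps(\theta',z,r)\le\Psi(\mathfrak c)+\pi(g)+o(1)\qquad\text{as }\eps\to0,\text{ uniformly in }\mathfrak c.
\end{equation}

By Lemma~\ref{lem:tail} and upper semicontinuity, there is $\chi$ with $|D^2\chi|\le\eps$ such that $u-\psi-\Psi_\eps-\mu'(\chi)$ attains its maximum on $\Bc\times D$. From now on $(\theta',z,r)$ denotes a maximizer, and $w,\pi,\mathfrak c$ the associated objects. By \eqref{eq:coercive}, \eqref{eq:lower} and \eqref{eq:upper}, $\|V'\|$ stays bounded and $\Jc'(\mathfrak c)\to\sup\Jc'$ as $\eps\to0$. Fix $\eps\le\delta$ with $\Jc'(\mathfrak c)\ge\sup\Jc'-\min\{\eps_0,\delta\}$. Since $|\Jc'-\Jc|\le3\delta$, Lemma~\ref{lem:near} applies to $\mathfrak c$. In particular, $\theta'$ is interior to $\Bc$ and $|z|^2+\sum_jr_j<\rho_1$.

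We will use one more consequence of Jensen's inequality. For any $\tilde w$, $\tilde x$ and shifts $\tau_i\in\R^d$, translating the integration variable gives
\begin{equation}\label{eq:jensen}
f(\tilde w,\tilde x)-f(w,x)\le\int\big[(c'+\tilde w\cdot e)(\tilde x,i,v+\tau_i)-(c'+w\cdot e)(x,i,v)\big]\,d\pi_x .
\end{equation}

\emph{Step 2: The cylindrical test function.} Keep $w$ and $r$ fixed, and let $(\tilde\theta,\tilde z)=(\tilde y,\tilde\mu,\tilde z)$ vary near $(\theta',z)$. The function $h(\tilde\theta,\tilde z)=D_wG(w;\tilde\theta,\tilde z,r)$ is cylindrical and vanishes at $(\theta',z)$. By strong concavity, the maximizer of $G(\cdot\,;\tilde\theta,\tilde z,r)$ lies within $|h|$ of $w$. With $S=-D_w^2G(w;\theta',z,r)^{-1}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Psi_\eps(\tilde\theta,\tilde z,r)=G(w;\tilde\theta,\tilde z,r)+\tfrac12h^\top Sh+o(|h|^2).
\end{equation}
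For $\kappa>0$ define the cylindrical function
\[
\Upsilon(\tilde\theta,\tilde z)=G(w;\tilde\theta,\tilde z,r)+\tfrac12h^\top Sh+\kappa|h|^2+\kappa|\tilde z-z|^2+\tilde\mu(\chi).
\]
Then $u-\psi-\Upsilon+\kappa|\tilde z-z|^2$ has a local maximum at $(\theta',z)$. In particular, $z$ is a nondegenerate local minimum of $\Upsilon(\theta',\cdot)$. By the implicit function theorem, the minimum of $\Upsilon(\tilde\theta,\cdot)$ over a small ball around $z$ agrees near $\theta'$ with a cylindrical function $\phi(\tilde\theta)$. The function $u-\psi-\phi$ has a local maximum at $\theta'$, and at that point
\[
D_y\phi=D_yR,\qquad D_\mu\phi=D_xf(w,\cdot)+D\chi,\qquad D_{x\mu}\phi=D_x^2f(w,\cdot)+D^2\chi .
\]
Moreover,
\[
D_xf(w,X')=\E\big[p_{I'}+K(X'-x_{I'}-V')+D_xg(X',I')\,\big|\,X'\big].
\]
Lemma~\ref{lem:near} now gives \eqref{eq:g1} and \eqref{eq:g2} for small $\delta$.

\smallskip
\emph{Step 3: The idiosyncratic term.} Fix $a$ and let $j=j(a)$. In \eqref{eq:jensen} take $\tilde w=w$, move $x$ along a column of $\sigma(a,\theta',x)$, and move $v$ along the same column of $\Sigma_j(i)$. Compare second derivatives, sum over the columns and integrate in $x$. By \eqref{eq:trig},
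\[
\Lc^a\phi(\theta')\le K\|\sigma_a(\bX')-\Sigma_j(I')\|^2+K\|\Sigma_j(I')\|^2-w\cdot M_j\pi(e)+C\delta.
\]
At the maximizer we are free to increase $r_j$, and this cannot decrease $\Psi_\eps$. Strong concavity gives $\Psi_\eps\le G(w;\cdot)+\frac12|D_wG(w;\cdot)|^2$, where the last term is of second order in the increment. Therefore
\[
0\le2\partial_{r_j}G=w\cdot M_j\nu_{z,r}(e)+2\partial_{r_j}\Gamma-K\|\Sigma_j(I)\|^2.
\]
Add the two inequalities. By \eqref{eq:w}, the terms containing $M_j$ sum to $-w\cdot M_jw\le0$. Hence
\[
\Lc^a\phi(\theta')\le K\|\sigma_a(\bX')-\Sigma_j(I')\|^2+K\big(\|\Sigma_j(I')\|^2-\|\Sigma_j(I)\|^2\big)+2\partial_{r_j}\Gamma+C\delta.
\]
For small $\delta$ this is at most $\ell(a)+C_0\eta$, by \eqref{eq:net}, \eqref{eq:Gamma} and Lemma~\ref{lem:near}.

\smallskip
\emph{Step 4: The common term.} Let $\theta_s=[\bX'+s\beta_a(\bX')]$, let $z_s$ be $z$ with $z_j$ increased by $s$, and let
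\[
\pi^s=\Law\big(X'+s\beta^1_a(\bX'),\,I',\,V'+sZ_j(I')\big).
\]
Together with $r$, these define configurations $\mathfrak c_s$ for small $|s|$. Integrate \eqref{eq:jensen} along this motion, maximize in $\tilde w$, and use \eqref{eq:w}. We obtain
\[
\Psi_\eps(\theta_s,z_s,r)-\Psi_\eps(\theta',z,r)\le\Psi(\mathfrak c_s)+\pi^s(g)-\Psi(\mathfrak c)-\pi(g).
\]
By \eqref{eq:trig}, $|\pi^s(e)-\nu_{z_s,r}(e)|$ does not depend on $s$. The second derivative of the right side at $s=0$ is therefore at most
\[
K\big|\beta_a(\bX')-(b_j,Z_j(I'))\big|^2+K\big(\|Z_j(I')\|^2-\|Z_j(I)\|^2\big)+\partial^2_{z_jz_j}\Gamma+C\delta\le q(a)+C_0\eta.
\]
Finally, $\phi(\theta_s)\le\Upsilon(\theta_s,z_s)$ with equality at $s=0$, and $h(\theta_s,z_s)=O(s)$ uniformly in $a$. By \eqref{eq:taylor}, the second inequality in \eqref{eq:g3} holds once $\kappa$ is small.
\end{proof}

\subsection{Recovering the gradient}

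\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $u$ be a cylindrical subsolution. Suppose first that Assumption~\ref{ass:split}(i) holds. Apply Lemma~\ref{lem:gibbs} with $\psi=0$ and $g=0$, and set
\[
P'=p_{I'}+D_\mu\phi(\theta',X')-\E[p_{I'}|X'].
\]
Then $\E[P'|X']=D_\mu\phi(\theta',X')$ and $\|P'-P\|\le2\eta$. The subsolution property gives
\[
F\big(y',u(\theta'),D_y\phi(\theta'),\Law(X',P'),\ell+C_0\eta,q+C_0\eta\big)\le0,
\]
and letting $\eta\to0$ yields \eqref{eq:lifted}. From now on we work under Assumption~\ref{ass:split}(ii).

\smallskip
\emph{Step 1: A maximizer with light atoms.} The laws of $(X,\E[P|\mathcal G])$, where $\mathcal G$ runs over all sub-$\sigma$-fields, form a relatively compact subset of $\Pc_2(\R^{2d})$. By compactness, monotonicity and coercivity, there are $M,\eta_0>0$ such that
\begin{equation}\label{eq:M}
F(y',u',p',\gamma,-M,q+1)>0
\end{equation}
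whenever $(y',u',p')$ is within $\eta_0$ of $(y,u(\theta),p)$ and $\gamma$ is within $\eta_0$ of this set. These constants do not depend on $\eta$, and we assume that $\eta$ is small in terms of them.

Let $\mathsf k_J(s)=\sum_{|l|\le J}(1-\frac{|l|}{J+1})\cos ls\ge0$ be the Fej\'er kernel, and set
\[
\tau_J(s)=2\sum_{l=1}^J\Big(1-\frac l{J+1}\Big)\frac{\cos ls}{l^2},\qquad \psi_J(\mu')=\iint\sum_{m=1}^d\tau_J(x^m-\tilde x^m)\,\mu'(dx)\mu'(d\tilde x).
\]
Then $|\tau_J|\le4$, $|\tau_J'|\le4$ and $\tau_J''=1-\mathsf k_J$. The function $\psi_J$ is cylindrical. Uniformly in $J$, it satisfies $|\psi_J|\le4d$, $|D_\mu\psi_J|\le C_0$, $\Qc\psi_J\le C_0$ and
\begin{equation}\label{eq:fejer}
\begin{gathered}
\Lc\psi_J\le C_0-2\inf|\sigma|^2\,\mathcal E_J(\mu'),\\
\text{where}\quad \mathcal E_J(\mu')=\iint\min_m\mathsf k_J(x^m-\tilde x^m)\,\mu'(dx)\mu'(d\tilde x).
\end{gathered}
\end{equation}
Put $\psi=\frac\delta{4d}\psi_J+\mu'(\chi)$. By Lemma~\ref{lem:tail}, we can choose $\chi$ so that $\mu'$ is relatively compact along every maximizing sequence of $\Jc-\psi$, and so that $|D^2\chi|\le\delta$ and $|\psi|\le2\delta$ on $\Bc$. For this $\psi$, the function $\phi+\psi$ of Lemma~\ref{lem:gibbs} satisfies \eqref{eq:g1}--\eqref{eq:g3} with errors at most $C_0\eta$.

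Apply Lemma~\ref{lem:gibbs} with $g=0$ and $\eps_0\to0$. This produces a maximizing sequence of $\Jc-\psi$. At each of its points, the subsolution inequality for $\phi+\psi$ and \eqref{eq:M} show that $\Lc^a(\phi+\psi)>-M$ for some $a$. By \eqref{eq:g3} and \eqref{eq:fejer}, we get $\mathcal E_J(\mu')\le C'$ with $C'$ independent of $J$.

By \eqref{eq:coercive}, we can extract a subsequence along which $(y',z,r)$ converges, $\mu'\to\bar\mu$ in $\Pc_2$, and $\pi\to\bar\pi$ weakly. The term $\pi(c)$ is lower semicontinuous under this convergence, so the limit maximizes $\Jc-\psi$. Moreover,
\[
(J+1)\sum_x\bar\mu(\{x\})^2\le\mathcal E_J(\bar\mu)\le C'.
\]
Let $\delta'>0$ satisfy $16\delta'\max_i|p_i|^2\le\eta^2$. Fix $J$ so large that any $d_e+1$ atoms of $\bar\mu$ have total mass at most $\delta'$.

\smallskip
\emph{Step 2: Purification.} Write $\bar\pi(dx,i,dv)=\bar\mu(dx)\lambda_i(x)\bar\pi_{x,i}(dv)$. Choose a Borel set $E$ with $\bar\mu(E)\ge1-\delta'$ on which all the functions $x\mapsto\bar\pi_{x,i}(|c|)$ are bounded. Consider the measurable probability vectors $(\lambda_i(x))_i$ that agree with the given one outside $E$ and leave $\bar\pi(c)$ and $\bar\pi(e)$ unchanged. They form a convex, weak-$*$ compact subset of $L^\infty(\bar\mu)$. Take an extreme point, and let $E'$ be the part of $E$ where it has at least two nonzero entries.

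Suppose that $E'$ contains $d_e+2$ disjoint sets of positive measure. Each of them carries a nonzero perturbation of $\lambda$ that can be both added and subtracted. A small nontrivial combination of these perturbations preserves the $d_e+1$ constraints, which contradicts extremality. Up to a null set, $E'$ therefore consists of at most $d_e+1$ atoms.

The resulting law $\tilde\pi$ gives another maximizer of $\Jc-\psi$. Under $\tilde\pi$, the label is a function of the position outside a set of mass $2\delta'$. By inner regularity, there are $\varphi(\cdot,i)\in C_c^\infty(\R^d;[0,1])$ with pairwise disjoint supports such that $\tilde\pi(\varphi)\ge1-3\delta'$.

\smallskip
\emph{Step 3: Conclusion.} Apply Lemma~\ref{lem:gibbs} once more, with the same $\psi$, with $g=-\kappa\varphi$ for a sufficiently small $\kappa>0$, and with $\eps_0=\kappa\delta'$. The configuration obtained satisfies
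\[
(\Jc-\psi)(\mathfrak c)+\kappa\pi(\varphi)\ge\max(\Jc-\psi)+\kappa(1-4\delta'),
\]
and so $\pi(\varphi)\ge1-4\delta'$. Hence $I'$ equals a function of $X'$ with probability at least $1-4\delta'$. By the choice of $\delta'$, this gives $\|p_{I'}-\E[p_{I'}|X']\|\le\eta$. Therefore
\[
\|D_\mu(\phi+\psi)(\theta',X')-P\|\le C_0\eta .
\]
Write the subsolution inequality for $\phi+\psi$ at $\theta'$, use \eqref{eq:g1}, \eqref{eq:g3} and the monotonicity of $F$, and let $\eta\to0$. This proves (b).

In the situation of (c), $\Xi$ is a function of $(X,P)$. We may thus take $I$ to be a function of $(X,P)$ as well, and then $I$ is independent of $N$. Replace the second sum in \eqref{eq:V} by the single term $\pm\sqrt r\,\Sigma(I)N$, where $\Sigma(I)$ approximates $\sigma(\bX)$. The rest of the proof is unchanged.
\end{proof}

\section{Proofs for semilinear equations}\label{s:semi}

To prove necessity in Theorem~\ref{thm:iff}, we raise a smooth function on a set of measures that is invariant under push-forwards but not under the splitting of atoms.

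\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency follows from Theorem~\ref{thm:main}. Suppose that $\sigma=0$ and $H(X,\E[P|X])<c<H(X,P)$. The opposite inequality is handled in the same way with supersolutions. By martingale convergence and truncation, we may assume that $P$ is bounded and that $X=x_I$ takes finitely many distinct values $x_i$, with probabilities $m_i>0$. Take $f\in C_c^\infty$ that is affine near each $x_i$, with gradient $\E[P|I=i]$. The set $\Mc=\{\sum_im_i\delta_{x_i'}:x_i'\in\R^d\}$ is closed, so
\[
u(t,\mu)=ct+\mu(f)+\mathbf 1_{\Mc}(\mu)
\]
is upper semicontinuous.

Let a regular $\phi$ touch $u$ from above at $(t,\mu)$. The indicator is constant under small push-forwards of $\mu$. Hence $\partial_t\phi=c$, $D_\mu\phi=Df$ $\mu$-a.e., and $\Hc\phi\ge\mu(D^2f)$. By continuity, $u$ is a regular subsolution for $\mu$ near $\Law(X)$.

Now let $\zeta$ be small with $\Law(X+\zeta)\in\Mc$. Then $X+\zeta=x'_{I'}$, where $x_i'$ is close to $x_i$ and $I'$ has the law of $I$. On $\{I\ne I'\}$ the quantity $|\zeta-\E\zeta|$ is bounded away from zero. Therefore
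\[
U(t,X+\zeta)-U(t,X)=\langle P,x'_I-X\rangle=\langle P,\zeta\rangle+\langle P,x'_I-x'_{I'}\rangle\le\langle P,\zeta\rangle+C\|\zeta-\E\zeta\|^2.
\]
The resulting inequality is clear for small $\zeta$ with $\Law(X+\zeta)\notin\Mc$. Thus $U$ has a superjet with gradient $(c,P)$ whose Hessian vanishes on constants. Since $-c+H(X,P)>0$, the function $u$ is not a lifted subsolution.
\end{proof}

For the comparison result, we use the lifted inequalities to reduce the problem to a linear equation in time, barycenter and variance.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By Theorem~\ref{thm:main}, $u_1$ and $u_2$ are lifted semisolutions. Suppose that the conclusion fails. Fix $\lambda>0$ with $\sup(u_1-u_2-\lambda/t)>0$, and let $\eta=\lambda/(4T^2)$.

\smallskip
\emph{Step 1: Doubling of variables.} By Lemma~\ref{lem:stegall}, for suitable and arbitrarily small $L_0\in\R$ and $\Fc_0$-measurable $L_1,L_2,L_3$, the function
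\begin{align*}
&U_1(t,X_1)-U_2(t,X_2)-\sum_{i=1,2}\Big(\tfrac K2\|X_i-Y\|^2-\langle L_i,X_i\rangle\Big)\\
&\qquad-\frac\lambda t+L_0t-\kappa\|Y\|^2+\langle L_3,Y\rangle
\end{align*}
has an $\Fc_0$-measurable maximum point $(\bar t,X_1,X_2,Y)$. We take $K$ large, then $\kappa$ small, and then the $L_i$ much smaller. Comparison with $X_i=Y$ and uniform continuity show that $K\|X_i-Y\|^2$ is small. The maximum is bounded below by a positive constant, so $\bar t<T$. Put
\[
P_1=K(X_1-Y)-L_1,\qquad P_2=K(Y-X_2)+L_2 .
\]
The first-order condition in $Y$ and the bound $\kappa\|Y\|^2\le C$ give $\|P_1-P_2\|\le C\sqrt\kappa$. By \eqref{eq:H}, we can arrange that $|H(X_1,P_1)-H(X_2,P_2)|\le\eta$.

For $z\in\R^d$ and $r\ge0$, let $Y_{z,r}=Y+z+\sqrt r\,\sigma N_1$, and define the continuous functions
\begin{align*}
w_1(t,z,r)&=\sup_{X'}\big\{U_1(t,X')+\langle L_1,X'\rangle-\tfrac K2\|X'-Y_{z,r}\|^2-\kappa\|X'-X_1\|^2\big\},\\
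w_2(t,z,r)&=\inf_{X'}\big\{U_2(t,X')-\langle L_2,X'\rangle+\tfrac K2\|X'-Y_{z,r}\|^2+\kappa\|X'-X_2\|^2\big\}.
\end{align*}
Let $\mathcal D=-\partial_t-2\partial_r-\Tr(\sigma_0\sigma_0^\top D_z^2)$.

\smallskip
\emph{Step 2: A finite-dimensional inequality.} We claim that
\[
\mathcal Dw_1+H(X_1,P_1)\le\eta+C\kappa
\]
in the viscosity sense at points near $(\bar t,0,0)$ with $r>0$, where $C$ depends only on $\sigma$ and $\sigma_0$.

Let a smooth $\varphi$ touch $w_1$ strictly from above at such a point. By Lemma~\ref{lem:real}, $w_1$ is a supremum over all joint laws of $X'$ with $(X_1,Y,L_1,N_1)$. Subtract $\E\chi(X')$, with $\chi$ from Lemma~\ref{lem:tail} arbitrarily small. After $\varphi$ is also subtracted, a maximum over these laws and over nearby $(t,z,r)$ is attained. Realize the maximizing law by $\Fc_0$-measurable variables, which we denote by $(X',X_1,Y,L_1,N)$. At $(\bar t,0,0)$, the expression defining $w_1$ is at most its supremum minus $\kappa\|X'-X_1\|^2$. Hence $\|X'-X_1\|$ is as small as we wish if the neighborhood and $\chi$ are small.

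Decompose $\zeta\in L^2$ orthogonally as $\zeta=z'+\sum_{l\ge1}b_l\sigma N_l+\zeta^\perp$, with $z'=\E\zeta$ and $b_l\in\R$. The variable $\sqrt rN+\sum_lb_lN_l$ is Gaussian with covariance $(r+|b|^2)I_d$, and it is independent of $(X_1,Y,L_1)$. So $X'+\zeta$ is a competitor at the point $(t+s,z+z',r+|b|^2)$. Using the first-order condition in $z$, we obtain
\begin{align*}
U_1(t+s,X'+\zeta)-U_1(t,X')\le{}&\varphi(t+s,z+z',r+|b|^2)-\varphi(t,z,r)-D_z\varphi\cdot z'\\
&+\langle P',\zeta\rangle+\tfrac K2\|\zeta^\perp\|^2+2\kappa\|\zeta\|^2,
\end{align*}
where
\[
P'=K(X'-Y-z-\sqrt r\,\sigma N)-L_1+2\kappa(X'-X_1)+D\chi(X').
\]
This provides a superjet with gradient $(\partial_t\varphi,P')$. Its L\'evy term is $2\partial_r\varphi+4\kappa|\sigma|^2$, and its Hessian on constants is $D_z^2\varphi+4\kappa I_d$. The law of $(X',P')$ is close to that of $(X_1,P_1)$. The lifted inequality therefore proves the claim as $\chi\to0$.

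\smallskip
\emph{Step 3: Conclusion.} In the same way, $\mathcal Dw_2+H(X_2,P_2)\ge-\eta-C\kappa$. The operator $\mathcal D$ is linear with constant coefficients, so the theorem on sums \cite[Theorem 3.2]{CIL} gives $\mathcal D(w_1-w_2)\le3\eta+C\kappa$. By Step 1, $w_1-w_2-\varphi_0$ is maximal at $(\bar t,0,0)$, where
\[
\varphi_0=\lambda/t-L_0t+\kappa\|Y+z\|^2+\kappa r|\sigma|^2-\langle L_3,Y+z\rangle .
\]
Add $\kappa(|t-\bar t|^2+|z|^2+r)+\eps/r$ to $\varphi_0$. For small $\eps$ this gives a nearby local maximum with $r>0$. Since $\mathcal D(\eps/r)\ge0$, we conclude that $\lambda/T^2\le3\eta+C\kappa$. This is false for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonunique}]
Let $g(s)=\exp(-s^2/2)$ and $h(s)=\min\{s,2-s\}$. We have $-1\le g'\le0$ on $[0,\infty)$, so $v_1=v_2$ at $t=T$. At a Dirac mass and for $t<T$, we have $v_1<1=v_2$.

Both functions are invariant under translations of $\mu$. A regular $\phi$ touching one of them from above or from below therefore satisfies $\mu(D_\mu\phi)=0$, and $\Hc\phi\ge0$ or $\Hc\phi\le0$ respectively. It remains to check the first-order inequalities.

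Where $\mathsf s>0$, the lift of $\mathsf s$ is $C^1$ and its gradient $\mathbf n$ has norm one. The lifts of $v_1$ and $1-2\mathsf s$ have $(t,X)$-gradients of the form $(h(\alpha),-\alpha\mathbf n)$, with $\alpha=|g'(\mathsf s+T-t)|$ and $\alpha=2$ respectively. Both are thus classical solutions there, and their maximum is a subsolution. If $\phi$ touches the maximum from below, its gradient is a convex combination of the active gradients. The concavity of $h$ then gives $-\partial_t\phi+H\ge0$.

At a Dirac mass with $t<T$, both $v_1$ and $v_2$ decrease at a positive linear rate in $\mathsf s$. No function with a $C^1$ lift touches them from below there. If $\phi$ touches $v_i$ from above at $(t,\delta_x)$, then $D_\mu\phi(t,\delta_x,x)=0$, so $H=0$. Moreover $\partial_t\phi=\partial_tv_i\ge0$. This is the subsolution inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCFP} E. Bandini, A. Cosso, M. Fuhrman and H. Pham, \emph{Randomized filtering and Bellman equation in Wasserstein space for partial observation control problem}, Stochastic Process. Appl. 129 (2019).

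\bibitem{BCEQTZ} E. Bayraktar, H. Cheung, I. Ekren, J. Qiu, H. M. Tai and X. Zhang, \emph{Viscosity solutions of fully second-order HJB equations in the Wasserstein space}, arXiv:2501.01612.

\bibitem{BEHZ1} E. Bayraktar, I. Ekren, X. He and X. Zhang, \emph{Comparison for semi-continuous viscosity solutions for second order PDEs on the Wasserstein space}, arXiv:2504.18697.

\bibitem{BEHZ2} E. Bayraktar, I. Ekren, X. He and X. Zhang, \emph{A comparison principle for Wasserstein PDEs with state- and law-dependent common noise}, arXiv:2606.04377.

\bibitem{BEZ} E. Bayraktar, I. Ekren and X. Zhang, \emph{Comparison of viscosity solutions for a class of second-order PDEs on the Wasserstein space}, arXiv:2309.05040.

\bibitem{Ber} C. Bertucci, \emph{Stochastic optimal transport and Hamilton--Jacobi--Bellman equations on the set of probability measures}, arXiv:2306.04283.

\bibitem{BL} C. Bertucci and P.-L. Lions, \emph{Non-linear Stegall's lemma and general Hamilton--Jacobi--Bellman equations on Wasserstein spaces}, arXiv:2606.31297.

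\bibitem{BP} J. M. Borwein and D. Preiss, \emph{A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions}, Trans. Amer. Math. Soc. 303 (1987).

\bibitem{BLPR} R. Buckdahn, J. Li, S. Peng and C. Rainer, \emph{Mean-field stochastic differential equations and associated PDEs}, Ann. Probab. 45 (2017).

\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham and M. Rosestolato, \emph{Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions}, arXiv:2107.10535.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992).

\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger, \emph{Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise}, arXiv:2312.02324.

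\bibitem{DS} S. Daudin and B. Seeger, \emph{A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space}, arXiv:2308.15174.

\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz, \emph{Relations among certain ranges of vector measures}, Pacific J. Math. 1 (1951).

\bibitem{GMS} W. Gangbo, S. Mayorga and A. \'Swi\c{e}ch, \emph{Finite dimensional approximations of Hamilton--Jacobi--Bellman equations in spaces of probability measures}, SIAM J. Math. Anal. 53 (2021).

\bibitem{GT} W. Gangbo and A. Tudorascu, \emph{On differentiability in the Wasserstein space and well-posedness for Hamilton--Jacobi equations}, J. Math. Pures Appl. 125 (2019).

\bibitem{IM} C. Imbert and R. Monneau, \emph{Flux-limited solutions for quasi-convex Hamilton--Jacobi equations on networks}, Ann. Sci. \'Ec. Norm. Sup\'er. 50 (2017).

\bibitem{JMQ} C. Jimenez, A. Marigonda and M. Quincampoix, \emph{Dynamical systems and Hamilton--Jacobi--Bellman equations on the Wasserstein space and their $L^2$ representations}, SIAM J. Math. Anal. 55 (2023).

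\bibitem{Leo} C. L\'eonard, \emph{A survey of the Schr\"odinger problem and some of its connections with optimal transport}, Discrete Contin. Dyn. Syst. 34 (2014).

\bibitem{Lev} P. L\'evy, \emph{Probl\`emes concrets d'analyse fonctionnelle}, Gauthier-Villars, Paris, 1951.

\bibitem{Lin} J. Lindenstrauss, \emph{A short proof of Liapounoff's convexity theorem}, J. Math. Mech. 15 (1966).

\bibitem{Lio} P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. III}, J. Funct. Anal. 86 (1989).

\bibitem{PW} H. Pham and X. Wei, \emph{Dynamic programming for optimal control of stochastic McKean--Vlasov dynamics}, SIAM J. Control Optim. 55 (2017).

\bibitem{SY} H. M. Soner and Q. Yan, \emph{Viscosity solutions for McKean--Vlasov control on a torus}, SIAM J. Control Optim. 62 (2024).

\bibitem{Ste} C. Stegall, \emph{Optimization of functions on certain subsets of Banach spaces}, Math. Ann. 236 (1978).

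\bibitem{SW} A. \'Swi\c{e}ch and L. Wessels, \emph{Finite dimensional projections of HJB equations in the Wasserstein space}, arXiv:2408.07688.

\end{thebibliography}

\end{document}
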